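# Procrastinating on Black Swans: Near-Optimal Algorithm Configuration for Uncapped Runtime

Claude

*Autonomous unpublished manuscript*

## Abstract

Configuration procedures with guarantees on expected runtime disregard a $\delta$ fraction of instances, because rare and very long runs cannot be detected. We show that this concession is unnecessary if the chosen configuration may be paused in favor of learned backups. Our procedure, *Insured Procrastination*, returns a schedule whose uncapped expected runtime exceeds that of the best configuration by a vanishing amount. The rate is set by the most favorable runtime distribution in the family, which need not be known. For every such distribution, the rate is optimal up to logarithmic factors in training time. The cost of comparing configurations turns out to be governed by the $3/2$-th moment of runtime.

## 1 Introduction

Automated algorithm configuration is widely used, chiefly through heuristic methods such as ParamILS [Hutter *et al.*, 2009] and SMAC [Hutter *et al.*, 2011]. Kleinberg *et al.* [2017] gave the first worst-case runtime guarantee. Their method, Structured Procrastination, takes time $\tilde O(n\,\mathrm{OPT}/(\delta\epsilon^2))$ to search $n$ configurations whose best expected runtime is OPT. It returns an *$(\epsilon,\delta)$-optimal* configuration: one whose expected runtime is at most $(1+\epsilon)\mathrm{OPT}$ after its slowest $\delta$ fraction of runs has been capped. Later work sharpened this bound and adapted it to easy inputs [Weisz *et al.*, 2018; 2019; 2020; Kleinberg *et al.*, 2019], but retained $\delta$. The reason is that a configuration may have *black swans*, instances too rare to appear in training on which it is slow enough to ruin its mean. The same obstacle is one motivation for replacing runtime by a bounded utility [Graham *et al.*, 2023].

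We ask what becomes of the capped instances. A user who needs them solved will try other configurations, and will pay for doing so. *How much training is needed before the whole bill, with no instance excluded, is close to OPT?* To answer this we let the configurator return a schedule, that is, a plan for sharing time among configurations. Such a plan does not have to detect all the black swans of its favorite configuration, provided it can recover from them cheaply.

This paper determines the answer for every runtime distribution. Suppose that some configuration has runtime distributed as $X$. It need not be optimal, we know neither its identity nor $X$, and the other configurations may have arbitrary tails. If $X$ has finite variance, then for large training times $T$ the best attainable worst-case excess over OPT is, up to logarithmic factors,
$$\frac{\sqrt n\;\mathrm E[X^{3/2}]+\sqrt{\mathrm E[X]\,\mathrm E[X^2]}}{\sqrt T}.$$
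Our general bounds (Theorems 4.6 and 6.1) assume only a finite mean, and contain a third term for unseen instances. For example, if $\mathrm E[X^p]^{1/p}=O(\mathrm{OPT})$ for some $p>1$, then training time
$$\tilde\Theta\Big(\mathrm{OPT}\cdot\big(n/\epsilon^{2}+(n/\epsilon)^{p/(p-1)}\big)\Big)$$
is necessary and sufficient for uncapped expected runtime $(1+\epsilon)\mathrm{OPT}$. When $X=O(\mathrm{OPT})$ always, this is $\tilde\Theta(n\,\mathrm{OPT}/\epsilon^2)$.

The obvious alternative is to find an $(\epsilon,\delta)$-optimal configuration and, when it times out, to run all configurations round robin in the manner of Levin [1973]. Even for bounded $X$ this needs $\delta\approx\epsilon/n$, which turns the bound of Kleinberg *et al.* into $\tilde O(n^2\mathrm{OPT}/\epsilon^3)$. The later, adaptive bounds also remain quadratic in $n$, since they charge at least $1/\delta$ runs to each configuration that looks competitive.

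Algorithm portfolios are a second source of related work [Gomes and Selman, 2001], and backup solvers are familiar in practice [Xu *et al.*, 2008]. Closest to our setting, Sayag *et al.* [2006] and Streeter *et al.* [2007] learn schedules from data. They compete with the best schedule, a stronger benchmark than ours, but their learning guarantees depend on a fixed limit on runtimes. Gagliolo and Schmidhuber [2008] select algorithms online without knowing such a limit, but their regret grows with the largest loss of any arm. Standard results on heavy-tailed bandits likewise constrain every arm [Bubeck *et al.*, 2013].

Our method borrows several ideas. The backup list is a sampled variant of the greedy rule for min-sum set cover [Feige *et al.*, 2004; Streeter *et al.*, 2007], with captimes doubled as in Structured Procrastination. Random switching times come from ski rental [Karlin *et al.*, 1994], and cost-aware stratified sampling is classical [Cochran, 1977]. Our score belongs to the family of pessimistic, concave estimators of Catoni [2012] and Sakhi *et al.* [2024], and absorbing estimation error in a negative quadratic term is the offset technique of Liang *et al.* [2015]. What is new is the source of that term. Pausing a configuration at random *saves* an amount of time that is quadratic in its runtime, and this saving pays for the difficulty of evaluating an erratic configuration.

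Section 2 defines the problem. Section 3 shows that procedures which test configurations on separate instances need time quadratic in $n$. Section 4 presents our method for a finite family, and Section 5 treats large families. Section 6 proves the matching lower bound. Section 7 discusses anytime operation and shows that resuming paused runs is necessary for the optimal rate.

## 2 Problem Statement

We use the model of Kleinberg *et al.* [2017] without a maximum captime. A problem consists of a set $N$ of $n\ge2$ configurations, a distribution $\Gamma$ over instances (which include random seeds), and runtimes $R(i,j)\in[\kappa_0,\infty]$, where $\kappa_0>0$ is known. Write $R(i)=\mathrm E_{j\sim\Gamma}R(i,j)$, and assume that $\mathrm{OPT}=\min_iR(i)$ is finite.

A procedure draws independent instances and learns about them only through capped runs. Running $i$ on $j$ with cap $\theta\ge\kappa_0$ takes time $\min\{R(i,j),\theta\}$, and reveals this time and whether the run finished. A procedure has *budget* $T$ if it is stopped once its runs have taken total time $T$.

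The output is a *schedule*. A deterministic schedule consists of continuous nondecreasing functions $\alpha_i(t)\ge0$ with $\sum_i\alpha_i(t)\le t$, giving the progress of each configuration at time $t$. It solves $j$ at the first $t$ for which some $\alpha_i(t)\ge R(i,j)$. Restarts are covered by letting $\alpha_i(t)$ be the longest run of $i$ so far. A schedule $S$ may be randomized, and $R(S)$ denotes its expected solution time on $j\sim\Gamma$, with no cap. Its *excess* is $R(S)-\mathrm{OPT}$. *Round robin* is the schedule $\alpha_i(t)=t/n$.

**Definition 2.1** *A nonincreasing, integrable function $Q:(0,1]\to[\kappa_0,\infty)$ is an* envelope *of a problem if, for every $u$, some configuration $i$ satisfies $\Pr_j(R(i,j)>Q(u))\le u$.*

The upper quantile function of any configuration with finite mean is an envelope, so every problem has one. Given $Q$ and a real number $m\ge4$, let $Q_m(u)=Q(\max\{u,1/m\})$ and
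$$\mu=\int_0^1Q,\qquad M_a=\int_0^1Q_m^{\,a},\qquad \rho=\int_0^{1/m}Q .$$
One can think of $m$ as the number of instances we can afford to solve. Our results concern the quantity
$$\Delta=\sqrt{\frac{n}{m\mu}}\;M_{3/2}+\sqrt{\frac{M_2}{m}}+n\rho. \tag{1}$$
Its terms correspond to comparing configurations on hard instances, finding those instances, and coping with instances that were never seen. Since $Q(1/m)\le m\rho$, we have $\Delta\le2\sqrt{n\mu\rho}+n\rho$. Thus $\Delta\to0$ as $m\to\infty$ for every envelope.

**Example 2.2** *Let $\kappa_0=1$. Configuration $C_1$ always takes time 1. The others take time 1 except on a common set of instances of small probability $q$, where they never halt. All are $(0,q)$-optimal, yet only $C_1$ has finite mean, and a budget much smaller than $1/q$ cannot identify it. However, running any configuration for one time unit and then switching to round robin has excess at most $nq$. Here $Q\equiv1$ is an envelope, and $\Delta=O(\sqrt{n/m}+n/m)$ regardless of $q$.*

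## 3 Runtime of Unblocked Procedures

Structured Procrastination uses a blocking design, in which all configurations see the same instances, but its analysis does not rely on this. For our objective blocking matters. Call a procedure *unblocked* if it never runs two different configurations on the same instance. We begin with two lemmas that will be used again later.

**Lemma 3.1** *Let $P_0,\dots,P_n$ be problems, and let $O_i$ be the distribution of a procedure's output on $P_i$. Suppose that*

*(i) every schedule has excess below $D$ on at most $n/2$ of $P_1,\dots,P_n$, and*

*(ii) the total variation distances satisfy $\sum_{i=1}^n\mathrm{TV}(O_0,O_i)\le n/4$.*

*Then on some $P_i$ with $i\ge1$, the excess is at least $D$ with probability at least $1/4$. Condition (ii) holds whenever $\sum_i\mathrm{KL}(O_0\|O_i)\le n/8$.*

**Proof:** Let $E_i$ be the set of schedules with excess below $D$ on $P_i$. Then $\sum_iO_0(E_i)\le n/2$, so $\sum_iO_i(E_i)\le3n/4$. The last claim follows from Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and concavity. ∎

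The *swan family* with parameters $Q$ and $q$ is defined as follows. An instance is a uniform $u\in(0,1]$, called a swan if $u\le q$. In $P_0$, every configuration takes time $nQ(u)$ on swans and $Q(u)$ elsewhere. Problem $P_i$ is the same, except that configuration $i$ takes time $Q(u)$ on swans too.

**Lemma 3.2** *The swan family satisfies condition (i) with $D=\frac n8\int_0^qQ$.*

**Proof:** No schedule solves $u$ in time less than $Q(u)$. Fix a deterministic schedule and a swan $u$, and rank the configurations by when their progress reaches $Q(u)$, breaking ties arbitrarily. If $i$ has rank $k$, then solving $u$ in $P_i$ takes time at least $kQ(u)$, whichever configuration solves it. The average rank in a set $A$ of configurations is at least $(|A|+1)/2$. Hence any schedule, randomized or not, has average excess at least $\frac{|A|-1}{2}\int_0^qQ$ over $\{P_i:i\in A\}$. If all these excesses are below $D$, then $|A|\le\lceil n/4\rceil\le n/2$. ∎

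**Theorem 3.3** *Let $\kappa_0=1$ and $0<\epsilon\le1/8$. For every unblocked procedure with budget $T\le n^2/(32\epsilon)$, there is a problem whose optimal configuration always takes time 1, and on which the excess is at least $\epsilon$ with probability at least $1/4$.*

**Proof:** Take the swan family with $Q\equiv1$ and $q=8\epsilon/n$. The executions on $P_0$ and $P_i$ agree until $i$ is run on a swan. The procedure touches at most $T$ instances, hence at most $qT$ swans in expectation, and it runs only one configuration on each. So $\sum_i\mathrm{TV}(O_0,O_i)\le qT\le n/4$, and the two lemmas apply. ∎

On the same problems, the method of the next section needs time $\tilde O(n/\epsilon^2)$.

## 4 The Case of Few Configurations

Our schedules have three ingredients: a main configuration $i$, a list of *backups* $(c_1,\theta_1),\dots,(c_L,\theta_L)$, and *patience* values $h_1\le\dots\le h_L$. The schedule $S_i$ draws $\tau$ uniformly from $[0,1]$ and starts $i$. When $i$ has accumulated time $\tau h_\ell$ without finishing, it is paused, and $c_\ell$ is run with cap $\theta_\ell$. If that run fails, $i$ resumes. If the last backup fails, the schedule switches to round robin.

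Let $t_\ell=\theta_1+\dots+\theta_\ell$, with $t_0=0$. The *level* $\ell(j)$ of an instance is the index of the first backup that solves it, or $L$ if none does. Write
$$G(j)=t_{\ell(j)},\qquad h(j)=h_{\ell(j)},\qquad r_i(j)=\min\{R(i,j)/h(j),\,1\}.$$

Algorithm 1 learns the ingredients in three stages. The first builds the list, choosing each backup to solve most of the instances that defeated its predecessors. The second uses the list to measure the hardness $G$ of fresh instances, and keeps a sample tilted toward hard ones. The third gives every configuration equal time on this sample and compares pessimistic scores.

The choice of patience can be explained informally. Interruptions will cost about $G^2/h$ on an instance of hardness $G$. Such instances must be sampled at a rate proportional to $h$, and testing a good configuration on one costs about $G$. Minimizing $\mathrm E[G^2/h]$ for a given $\mathrm E[hG]$ leads to $h\propto\sqrt G$, and hence to the $3/2$-th moment.

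---

**Algorithm 1: Insured Procrastination**

**require:** configurations $N$, runtime bound $\kappa_0$, budget $T\ge2\kappa_0$, failure probability $\zeta\in(0,1)$

Set $\beta=\lceil\log_2(T/\kappa_0)\rceil$, $\;\Lambda=\lceil\ln(6n\beta/\zeta)\rceil$, $\;s=32\Lambda$, $\;b=T/(9n\Lambda)$.

*Stage 1 (stopped after time $T/3$).* For $\ell=1,\dots,\beta$:

1. Run the current list on fresh instances until it has failed on $s$ of them, the *witnesses*. If this took $d_\ell$ draws, set $\hat q_\ell=s/d_\ell$.
2. For $\theta=\kappa_0,2\kappa_0,4\kappa_0,\dots$, run every configuration on every witness with cap $\theta$. Stop after the first round in which some configuration finishes on at least $5s/8$ witnesses. Append that configuration and cap to the list as $(c_\ell,\theta_\ell)$.

*Stage 2 (stopped after time $T/3$).* Let $L$ be the length of the list.

3. Set $K=\lfloor T/(16\sum_{\ell\le L}\hat q_\ell t_\ell)\rfloor$. Choose $H\ge\kappa_0$ to minimize
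$$J(H)=\Lambda H/K+\textstyle\sum_{\ell\le L}\hat q_\ell\min\{t_\ell,\,t_\ell^2/H\},$$
and set $h_\ell=\min\{\sqrt{b\,t_\ell},\,H\}$.
4. Draw fresh instances $j_1,\dots,j_K$ and run the list to find their levels. Independently set $\xi_\nu=1$ with probability $h(j_\nu)/H$, and $\xi_\nu=0$ otherwise.

*Stage 3 (time $T/(3n)=3\Lambda b$ per configuration).* For each $i\in N$:

5. Go through $j_1,\dots,j_K$ in order, running $i$ with cap $h(j_\nu)$ whenever $\xi_\nu=1$. Let $k_i$ be the length of the prefix completed in the time allowed.
6. With $Y_{i\nu}=\xi_\nu\big(r_i(j_\nu)-r_i(j_\nu)^2/4\big)$, set $U_i=\frac{H}{k_i}\big(8\Lambda+\sum_{\nu\le k_i}Y_{i\nu}\big)$.

**return** $S_{i^*}$, where $i^*=\arg\min_iU_i$. (If $L=0$, $K=0$, or Stage 2 runs out of time, return round robin.)

---

**Example 4.1** *In Example 2.2, the first backup is some configuration with cap 1. Suppose it is not $C_1$. Collecting $s$ of its failures takes time about $s/q$. One round of $ns$ runs then reveals that $C_1$ solves them, and $C_1$ becomes the second backup. The costs $1/q$ and $n$ are added, where an unblocked procedure would multiply them. If $q$ is too small for the failures to be found, then the final round robin contributes only $nq=\tilde O(n/T)$.*

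We first record a deterministic fact. If $\theta_\ell=\kappa_0$, then Step 2 took time $ns\kappa_0$. Otherwise every configuration timed out on at least $3s/8$ witnesses at cap $\theta_\ell/2$. Either way, Step 2 took time at least $3ns\theta_\ell/16=6n\Lambda\theta_\ell$. Therefore $6n\Lambda t_L\le T/3$, which gives
$$G\le b,\qquad h\le b,\qquad h^2\le bG. \tag{2}$$

For the analysis, imagine Stage 1 continuing without its time limit, so that the actual list is a prefix of the imagined one. Let $q_\ell$ be the probability that the first $\ell-1$ backups all fail on $j\sim\Gamma$. Levels with $q_\ell=0$ are never completed and are ignored. Fix an optimal configuration $o$, and define
$$A_i=\mathrm E\big[h\,(r_i-\tfrac38r_i^2)\big].$$
Expectations of this kind are over $j\sim\Gamma$, with the actual list held fixed.

**Definition 4.2** *An execution is* clean *if the following hold for every level $\ell\le\beta$ of the imagined list:*

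- *(C1) $q_\ell/2\le\hat q_\ell\le2q_\ell$.*
- *(C2) For all $i$ and $\theta$, the fraction of witnesses with $R(i,j)\le\theta$ is within $1/8$ of the probability of this event given that the first $\ell-1$ backups fail.*
- *(C3) Step 1 takes time at most $2d_\ell\sum_{\ell'<\ell}q_{\ell'}\theta_{\ell'}+\Lambda t_{\ell-1}$.*

*In addition, if Step 4 is reached, the following hold for all $i$ and all $k\le K$:*

- *(C4) $\sum_{\nu\le k}G(j_\nu)\le2k\,\mathrm E[G]+\Lambda b$.*
- *(C5) $\sum_{\nu\le k}\xi_\nu h(j_\nu)r_o(j_\nu)\le2k\,\mathrm E[h^2r_o]/H+\Lambda b$.*
- *(C6) $\sum_{\nu\le k}Y_{i\nu}\ge kA_i/H-8\Lambda$.*
- *(C7) $\sum_{\nu\le k}Y_{o\nu}\le k\,\mathrm E[h(r_o-\frac18r_o^2)]/H+8\Lambda$.*

**Lemma 4.3** *An execution is clean with probability at least $1-\zeta$.*

**Proof:** We use the following form of Ville's inequality [Ville, 1939]. If $Z_1,Z_2,\dots$ are i.i.d. and $\mathrm Ee^{Z_1}\le e^z$, then except with probability $e^{-\Lambda}$ we have $\sum_{\nu\le k}Z_\nu\le kz+\Lambda$ for all $k$. Since $e^x\le1+2x$ on $[0,1]$, i.i.d. variables $X_\nu\in[0,B]$ satisfy $\sum_{\nu\le k}X_\nu\le2k\,\mathrm EX_1+\Lambda B$ for all $k$, with the same exception. Conditional on the preceding levels, this gives (C3). Conditional on Stage 1, and using (2), it gives (C4) and (C5).

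For (C1), Chernoff bounds show that $d_\ell>2s/q_\ell$ and $d_\ell<s/(2q_\ell)$ each have probability at most $e^{-s/8}\le e^{-\Lambda}$. For (C2), the witnesses are i.i.d. from the conditional distribution. An empirical distribution function of $s$ samples has uniform error above $x$ with probability at most $2e^{-2sx^2}$ [Massart, 1990], which here is $2e^{-\Lambda}$ per configuration.

Finally, $e^x\le1+x+x^2$ for $|x|\le1$, so
$$\mathrm E\,e^{\pm Y_{i\nu}/8}\le1+\frac1{8H}\,\mathrm E\Big[h\Big(\pm\big(r_i-\tfrac14r_i^2\big)+\tfrac18r_i^2\Big)\Big].$$
Ville's inequality now gives (C6) and (C7). The total failure probability is at most $(\beta(2n+3)+n+3)e^{-\Lambda}\le6n\beta e^{-\Lambda}\le\zeta$. ∎

From here on, fix an envelope $Q$ and a number $m\ge4$ such that
$$T\ge C\Lambda\big(m\mu+n\,Q(1/m)\log_2m\big), \tag{3}$$
where $C$ is a sufficiently large absolute constant. The next lemma says that the backup list inherits the tail of $Q$, although the algorithm does not know $Q$.

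**Lemma 4.4** *In a clean execution:*

*(a) $\sum_{\ell\le L}q_\ell t_\ell\le32\mu$;*

*(b) $\sum_{\ell\le L}q_\ell\min\{t_\ell,\lambda t_\ell^a\}=O(\lambda M_a+\Delta)$ for all $\lambda>0$ and $a\in[1,2]$;*

*(c) $L\ge1$ and $q_{L+1}<4/m$.*

**Proof:** We work with the imagined list. By (C2), backup $\ell$ solves at least half of the probability mass that reaches it, so $q_{\ell+1}\le q_\ell/2$. Some configuration exceeds time $Q(q_\ell/4)$ with probability at most $q_\ell/4$, and hence with conditional probability at most $1/4$. By (C2) it finishes on at least $5s/8$ witnesses within that time. Thus $\theta_\ell\le2Q(q_\ell/4)$.

Call level $\ell$ *common* if $q_\ell\ge4/m$, and *rare* otherwise. Level 1 is common. The intervals $(q_\ell/8,q_\ell/4]$ are disjoint. On the $\ell$-th interval we have $\theta_\ell\le2Q$, and also $\theta_\ell\le2Q_m$ if $\ell$ is common. Integrating,
$$\sum_\ell q_\ell\theta_\ell\le16\mu,\qquad\sum_{\ell\text{ common}}q_\ell\theta_\ell^a\le32M_a,\qquad\sum_{\ell\text{ rare}}q_\ell\theta_\ell\le16\rho. \tag{4}$$
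Part (a) follows because $\sum_{\ell\ge\ell'}q_\ell\le2q_{\ell'}$.

For (b), note that
$$q_\ell^{1/a}t_\ell\le\sum_{\ell'\le\ell}2^{-(\ell-\ell')/2}\,q_{\ell'}^{1/a}\theta_{\ell'}.$$
Minkowski's inequality and (4) give $\sum_{\ell\text{ common}}q_\ell t_\ell^a=O(M_a)$. Taking $a=2$, the last common level $L_0$ has $t_{L_0}=O(\sqrt{mM_2})$. Consequently
$$\sum_{\ell\text{ rare}}q_\ell t_\ell\le\frac8m\,t_{L_0}+2\sum_{\ell\text{ rare}}q_\ell\theta_\ell=O\big(\sqrt{M_2/m}+\rho\big)=O(\Delta).$$
Bounding the minimum by $\lambda t_\ell^a$ on common levels and by $t_\ell$ on rare ones proves (b).

For (c), it suffices to show that all common levels are completed in time $T/3$. Since $q_\ell\le2^{1-\ell}$, there are at most $\log_2m\le\beta$ of them. By (4), $t_{\ell-1}\le16\mu/q_\ell$. So (C1) and (C3) bound the time of Step 1 by $O(\Lambda\mu/q_\ell)$, which sums to $O(\Lambda m\mu)$ over the common levels. Step 2 takes time at most $2ns\theta_\ell\le4nsQ(1/m)$ on each common level. Now apply (3). ∎

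Next we account for the interruptions. The negative quadratic term below is the saving mentioned in the introduction.

**Lemma 4.5** *In a clean execution, every configuration $i$ satisfies*
$$R(S_i)\le\mathrm E\big[h\,(r_i-\tfrac12r_i^2)+2Gr_i\big]+4n\rho.$$

**Proof:** Fix $j$, and write $\ell=\ell(j)$ and $R=R(i,j)$. Before any round robin, the main run receives time at most $\min\{R,\tau h\}$. The mean of this over $\tau$ is $h(r_i-r_i^2/2)$.

Only backups $\ell'\le\ell$ can be run, and backup $\ell'$ is run with probability at most $R/h_{\ell'}$. Since $h_{\ell'}\ge h_\ell\sqrt{t_{\ell'}/t_\ell}$,
$$\sum_{\ell'\le\ell}\frac{\theta_{\ell'}}{h_{\ell'}}\le\frac{\sqrt{t_\ell}}{h_\ell}\sum_{\ell'\le\ell}\frac{t_{\ell'}-t_{\ell'-1}}{\sqrt{t_{\ell'}}}\le\frac{2G}{h}.$$
The expected time spent on backups is therefore at most $\min\{G,2GR/h\}\le2Gr_i$.

Round robin is reached only if all backups fail, which has probability below $4/m$. It takes time $nV(j)$, where $V(j)=\min_{i'}R(i',j)$. By Definition 2.1, $\Pr(V>Q(u))\le u$ for every $u$. So the integral of $V$ over any event of probability at most $4/m$ is at most $\int_0^{4/m}Q\le4\rho$. ∎

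We can now prove our main upper bound.

**Theorem 4.6** *There is an absolute constant $C$ such that the following holds. Algorithm 1 takes time at most $T$. With probability at least $1-\zeta$, its output $S$ satisfies*
$$R(S)\le\mathrm{OPT}+C\Delta$$
*simultaneously for every envelope $Q$ and every $m\ge4$ that satisfy (3).*

**Proof:** Consider a clean execution, noting that cleanliness does not refer to $Q$ or $m$. An instance has level $\ell$ with probability at most $q_\ell$, so $\mathrm E[G]\le2\sum_{\ell\le L}\hat q_\ell t_\ell$. By (C4), Stage 2 takes time at most $T/4+T/18<T/3$, and so it finishes. By (C1) and Lemma 4.4(a), $K\ge\lfloor T/(1024\mu)\rfloor\ge\Lambda m$. By (2), every $k_i\ge1$.

Let $W=\mathrm E[\min\{G,G^2/h\}]$. For $c\ge1$ we have both $cGr_i\le cG$ and $cGr_i\le hr_i^2/8+2c^2G^2/h$. Hence
$$c\,\mathrm E[Gr_i]\le\tfrac18\mathrm E[hr_i^2]+2c^2W. \tag{5}$$
Lemma 4.5 and (5) with $c=2$ give
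$$R(S_{i^*})\le A_{i^*}+8W+4n\rho. \tag{6}$$
By (C6), the choice of $i^*$, (C7), and $\mathrm E[hr_o]\le\mathrm{OPT}$,
$$A_{i^*}\le U_{i^*}\le U_o\le\mathrm{OPT}-\tfrac18\mathrm E[hr_o^2]+16\Lambda H/k_o. \tag{7}$$

Suppose that $o$ ran out of time, so that $k_o<K$. Each run takes time at most $b$, so the completed prefix took time at least $3\Lambda b-b\ge2\Lambda b$. Then (C5) and (2) give $\Lambda H/k_o\le2\mathrm E[h^2r_o]/b\le2\mathrm E[Gr_o]$. Thus, whether or not $o$ ran out of time,
$$16\Lambda H/k_o\le16\Lambda H/K+32\,\mathrm E[Gr_o].$$
Apply (5) with $c=32$. The resulting quadratic term cancels the one in (7), and (6) becomes
$$R(S_{i^*})\le\mathrm{OPT}+O(\Lambda H/K+W+n\rho).$$

By the definition of $h_\ell$ and (C1),
$$\Lambda H/K+W\le\sum_{\ell\le L}q_\ell\min\{t_\ell,\,t_\ell^{3/2}/\sqrt b\}+2J(H).$$
Condition (3) implies $b\ge m\mu/n$, so Lemma 4.4(b) bounds the sum by $O(M_{3/2}/\sqrt b+\Delta)=O(\Delta)$. For the last term, compare $H$ with $H_0=\sqrt{mM_2}\ge\kappa_0$. Using $K\ge\Lambda m$, (C1), and Lemma 4.4(b) again,
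$$J(H)\le J(H_0)=O(H_0/m+M_2/H_0+\Delta)=O(\Delta).\qquad∎$$

**Corollary 4.7** *Fix $1<p\le\infty$, and suppose that some configuration has $\mathrm E[R(i,j)^p]^{1/p}\le\sigma$. For $\epsilon\in(0,1)$, a budget of*
$$\tilde O\Big(\sigma\big(n/\epsilon^2+(n/\epsilon)^{p/(p-1)}\big)\Big)$$
*suffices for excess at most $\epsilon\sigma$ with probability at least $1-\zeta$. For $p=\infty$, the hypothesis is that the runtime is bounded by $\sigma$, and the exponent is 1.*

**Proof:** Let $Q$ be $\sigma$ plus the upper quantile function of that configuration. Then $\|Q\|_p\le2\sigma$ and $\sigma\le\mu\le2\sigma$. Put $y=m^{1/p-1}\le1$. Hölder's inequality gives $\rho\le2\sigma y$. Hence $Q(1/m)\le2\sigma m^{1/p}$ and $M_a\le(2\sigma)^a\max\{1,m^{a/p-1}\}$. Substituting in (1),
$$\Delta=O\big(\sigma(\sqrt{n/m}+\sqrt n\,y^{3/2}+ny)\big)=O\big(\sigma(\sqrt{n/m}+ny)\big).$$
Take $m=C'n/\epsilon^2+(C'n/\epsilon)^{p/(p-1)}$ for a large constant $C'$. Then $C\Delta\le\epsilon\sigma$ and $nQ(1/m)\le m\mu$, so the right side of (3) is $O(\Lambda m\sigma\log m)$. ∎

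## 5 The Case of Many Configurations

When $N$ is too large to enumerate, we assume that configurations can be sampled, and we compete with the best $\gamma$ fraction of them. Let $\mathrm{OPT}_\gamma=\inf\{x:\Pr_i(R(i)\le x)\ge\gamma\}$. Say that $i$ *obeys* $Q$ if $\Pr_j(R(i,j)>Q(u))\le u$ for all $u$.

**Corollary 5.1** *Suppose that at least a $\gamma$ fraction of configurations obey an envelope $Q$. Sample $n=\lceil\gamma^{-1}\ln(4/\zeta)\rceil$ configurations, and run Algorithm 1 on them with failure probability $\zeta/2$. If (3) holds, then $R(S)\le\mathrm{OPT}_\gamma+C\Delta$ with probability at least $1-\zeta$.*

**Proof:** Except with probability $2e^{-\gamma n}\le\zeta/2$, the sample contains a configuration that obeys $Q$ and a configuration with mean at most $\mathrm{OPT}_\gamma$. Apply Theorem 4.6. ∎

The fast configurations and the light-tailed ones need not overlap. The lower bound below applies to this setting with $n=\lfloor1/\gamma\rfloor$ for $\gamma\le1/2$, by taking the uniform distribution on $n$ configurations.

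## 6 Near-Optimality of Runtime

We now show that each term of (1) is necessary for every envelope, even for a procedure that is told $Q$.

**Theorem 6.1** *Let $Q\ge2\kappa_0$ be nonincreasing and integrable, and let $n\ge2$ and $m\ge4$ satisfy $n\rho\le\mu$. For every procedure with budget $T\le m\mu/8$, there is a problem whose optimal configuration obeys $Q$, and on which the excess is at least $\Delta/40$ with probability at least $1/4$.*

The condition $n\rho\le\mu$ excludes only cases in which $\Delta>\mu$. It implies $nQ(1/m)\le m\mu$, so Theorem 4.6 attains excess $O(\Delta)$ with budget $O(\Lambda m\mu\log m)$. The two theorems therefore match up to a constant factor in excess and a factor $O(\Lambda\log m)$ in time.

The proof needs a bound on how quickly hard instances can be found. Suppose that every configuration takes time at least $x(j)$ on $j$. Say that $j$ is *reached* if some run on it has cap at least $x(j)$.

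**Lemma 6.2** *Let $w\ge0$ be a function of the instance such that $\mathrm E[w\,\mathbf 1\{x\le\theta\}]\le\lambda\,\mathrm E[\min\{x,\theta\}]$ for all $\theta\ge0$. Then any procedure with budget $T$ has $\mathrm E\sum_{j\text{ reached}}w(j)\le\lambda T$.*

**Proof:** Fix a position in the stream of instances, and let $j$ be the instance there. Condition on the procedure's coins and on all other instances. Let $\theta$ be the largest cap that the procedure would use on $j$ if all runs on $j$ timed out, or 0 if it would make no such run. This number does not depend on $j$.

If $x(j)>\theta$, the actual execution is this hypothetical one, so $j$ is not reached and time at least $\theta$ is spent on it. If $x(j)\le\theta$, the two executions agree until the first run on $j$ with cap at least $x(j)$, and that run takes time at least $x(j)$. So $j$ is reached exactly when $x(j)\le\theta$, and it consumes time at least $\min\{x(j),\theta\}$. Apply the hypothesis and sum over positions. ∎

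**Proof of Theorem 6.1:** We apply Lemma 3.1 once for each term of (1). Note that $\int Q_m\ge\mu-\rho\ge\mu/2$.

*Unseen instances.* Take the swan family with $q=1/m$, and let $x=Q_m(u)$. The executions on $P_0$ and $P_i$ agree unless a swan is reached. Let $w$ be the indicator of a swan. Since $x$ attains its maximum on every swan, Lemma 6.2 applies with $\lambda=1/(m\,\mathrm Ex)\le2/(m\mu)$. A swan is thus reached with probability at most $1/4$, which gives condition (ii). By Lemma 3.2 we may take $D=n\rho/8$.

The other two terms share a construction. Let $x(u)=Q_m(u)/2$, and let $\eta(u)\in[0,1/4]$ be chosen below. An instance is a tuple $(u,z_1,\dots,z_n)$, where $u$ is uniform and the bits $z_i$ are independent given $u$. Set
$$R(i,j)=x(u)(1+z_i).$$
Every configuration obeys $Q$. In $P_0$ all bits are fair. In $P_i$, bit $z_i$ instead has mean $1/2-\eta(u)$, so that $\mathrm{OPT}=\mathrm E[x(3/2-\eta)]$.

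Sharing time is of no use on these problems. Given a deterministic schedule, let $f(u)$ be the first configuration whose progress reaches $x(u)$. (If there is none, the instance is never solved, and $f(u)$ may be chosen arbitrarily.) The solution time is always at least $x(u)$. If $z_{f(u)}=1$ it is at least $2x(u)$, because either $f(u)$ must reach $2x(u)$ or a second configuration must reach $x(u)$. The excess on $P_i$ is therefore at least $\mathrm E[x\eta\,\mathbf 1\{f\ne i\}]$. This remains true for randomized schedules, with the expectation also over $f$. Hence at most one $i$ has excess below
$$D=\tfrac12\mathrm E[x\eta],$$
which gives condition (i).

For condition (ii), note that a run of $i$ depends on $z_i$ only if its cap is at least $x(u)$. Say that such a run *reveals* $z_i$. The divergence of a fair bit from a bit of mean $1/2-\eta$ is $-\frac12\ln(1-4\eta^2)\le3\eta^2$. Condition on the procedure's coins and on all the values $u$, which have the same law in every problem. The chain rule then gives
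$$\mathrm{KL}(O_0\|O_i)\le3\,\mathrm E_0\sum_{j:\ z_i\text{ revealed}}\eta(u_j)^2, \tag{8}$$
where $\mathrm E_0$ refers to the execution on $P_0$.

*Comparing configurations.* Let $\eta=\sqrt{nx/(8m\mu)}$. This is at most $1/4$ because $x\le m\rho/2\le m\mu/(2n)$. Revealing a bit takes time at least $x(u_j)$. Summing (8) over $i$ therefore gives at most $3nT/(8m\mu)\le n/8$. Here
$$D=\tfrac1{16}\sqrt{n/(m\mu)}\;M_{3/2}.$$

*Finding hard instances.* Let $\bar x=\mathrm Ex\ge\mu/4$ and $v=\mathrm Ex^2=M_2/4$, and set $\eta=x/(4\sqrt{mv})$. This is at most $1/4$ because $x$ equals its maximum with probability at least $1/m$.

We claim that Lemma 6.2 applies to $w=x^2$ with $\lambda=4v/(3\bar x)$. If $\theta\le v/\bar x$, this follows from $x^2\mathbf 1\{x\le\theta\}\le\theta\min\{x,\theta\}$. If $\theta>v/\bar x$, it follows from $\mathrm E\min\{x,\theta\}\ge\bar x-v/(4\theta)\ge3\bar x/4$.

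Bits are revealed only on reached instances. So for each $i$, (8) is at most $3\lambda T/(16mv)=T/(4m\bar x)\le1/8$. Here
$$D=\tfrac1{16}\sqrt{M_2/m}.$$

The largest of the three values of $D$ is at least $\Delta/(8+16+16)$. ∎

**Corollary 6.3** *For $\sigma\ge4\kappa_0$ and $\epsilon$ below an absolute constant, the budget in Corollary 4.7 is optimal up to logarithmic factors, even if the moment bound is promised for the optimal configuration.*

**Proof:** Let $Q(u)=\frac\sigma2\big(1+m^{1/p}\mathbf 1\{u\le1/m\}\big)$ and $y=m^{1/p-1}$. Then $\|Q\|_p\le\sigma$, $\;\sigma/2\le\mu\le\sigma$, and $\sigma y/2\le\rho\le\sigma y$. Hence $\Delta=\Omega(\sigma(\sqrt{n/m}+ny))$. Choose $m$ so that $\sqrt{n/m}+ny=C''\epsilon\le1/2$, with the constant $C''$ large enough that $\Delta/40>\epsilon\sigma$. Then $m\ge4$, $\;n\rho\le\mu$, and $m=\Omega\big(n/\epsilon^2+(n/\epsilon)^{p/(p-1)}\big)$. Apply Theorem 6.1. ∎

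## 7 Extensions for Practical Use

Algorithm 1 is easily made anytime. Run it with budget $2^k\kappa_0$ and failure probability $\zeta/(2k^2)$ for $k=1,2,\dots$, and keep the latest output. Once the first call has ended, the latest completed call has a budget of at least a quarter of the elapsed time. So, with larger constants, Theorem 4.6 holds at all times simultaneously.

Training never pauses a run. The returned schedule needs to keep only one paused run in memory, because the final round robin can be replaced by restarts with doubling caps, at the cost of a factor 4 in the term $n\rho$. It is natural to ask whether that one paused run can be dispensed with too. Call a schedule *non-resuming* if it is a (possibly random) sequence of runs, each started from scratch with a cap of at least $\kappa_0$.

**Theorem 7.1** *Let $\kappa_0=1$, $n\ge3$, and $Q(u)=\min\{2u^{-2/3},n^2\}$. For every procedure with budget $T\ge n^4$ that returns non-resuming schedules, there is a problem in which every configuration obeys $Q$, and on which the excess is at least $n/(32\sqrt T)$ with probability at least $1/4$.*

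For this envelope, $\mu=\Theta(1)$, $M_{3/2}=O(\log n)$, $M_2=O(n)$, and $\rho\le n^2/m$. Theorem 4.6 therefore gives excess $\tilde O(\sqrt{n/T})$ once $T\ge n^5$. Being able to postpone a run and return to it is thus worth a factor of $n$ in training time, up to logarithms.

**Proof:** Put $B=n^2$, $\;\pi=1/(2n^3)$, and $\eta=n^2/(4\sqrt T)\le1/4$. An instance is a tuple $(u,z_1,\dots,z_n)$ with independent coordinates and $u$ uniform. Let $x=\min\{u^{-2/3},B\}$, so that $\mathrm Ex\le3\le B/2$. Configuration $i$ takes time $B$ if $z_i=1$, and time $x$ otherwise. In $P_0$ every bit has mean $\pi$. In $P_i$, bit $z_i$ instead has mean $\pi(1-\eta)$. For $1\le t<B$ we have $\Pr(R(i,j)>t)\le t^{-3/2}+\pi\le\frac32t^{-3/2}$, so every configuration obeys $Q$.

In $P_i$, each configuration other than $i$ has mean $\mathrm Ex+\pi(B-\mathrm Ex)$. This exceeds OPT by $\pi\eta(B-\mathrm Ex)\ge n/(16\sqrt T)$.

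Consider a deterministic non-resuming schedule whose first run has cap $\theta$. If $\theta\ge B$, the schedule is a single configuration. If $\theta<B$, the first run is wasted whenever $x>\theta$, so the expected time is at least
$$\mathrm Ex+\theta\Pr(x>\theta)=\mathrm Ex+\theta^{-1/2}\ge\mathrm Ex+\pi B.$$
This is no better than any single configuration. So the excess on $P_i$ is at least $n/(16\sqrt T)$ unless the first run uses $i$. A random schedule starts with $i$ with probability above $1/2$ for at most one $i$. Hence condition (i) of Lemma 3.1 holds for all non-resuming schedules with $D=n/(32\sqrt T)$, which is all that its proof requires here.

The procedure makes at most $T$ runs. Each reveals at most one bit, and a bit $z_i$ contributes at most $4\pi\eta^2$ to $\mathrm{KL}(O_0\|O_i)$. Thus $\sum_i\mathrm{KL}(O_0\|O_i)\le4\pi\eta^2T=n/8$. ∎

## 8 Conclusions

We have shown that uncapped expected runtime is a feasible objective for algorithm configuration, provided that the chosen configuration comes with backups. One well-behaved configuration anywhere in the family protects against the black swans of all the others. For every runtime distribution that this configuration might have, Insured Procrastination attains the optimal excess using nearly optimal training time. Both sharing instances across configurations and resuming paused runs are necessary for this.

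The guarantee is not a certificate, since no finite experiment can confirm that a proposed $Q$ is an envelope. We do not know whether the factor $\Lambda\log m$ between our bounds can be removed. Our bounds are also worst-case over all problems with a given envelope, and Stage 3 divides its time equally. Discarding clearly inferior configurations early, and testing the resulting method on real solvers, are natural next steps.

## References

[Bubeck *et al.*, 2013] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

[Catoni, 2012] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 48(4), 2012.

[Cochran, 1977] W. G. Cochran. *Sampling Techniques*. Wiley, third edition, 1977.

[Feige *et al.*, 2004] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

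[Gagliolo and Schmidhuber, 2008] M. Gagliolo and J. Schmidhuber. Algorithm selection as a bandit problem with unbounded losses. arXiv:0807.1494, 2008.

[Gomes and Selman, 2001] C. P. Gomes and B. Selman. Algorithm portfolios. *Artificial Intelligence*, 126(1–2), 2001.

[Graham *et al.*, 2023] D. R. Graham, K. Leyton-Brown, and T. Roughgarden. Utilitarian algorithm configuration. In *NeurIPS*, 2023.

[Hutter *et al.*, 2009] F. Hutter, H. Hoos, K. Leyton-Brown, and T. Stützle. ParamILS: An automatic algorithm configuration framework. *Journal of Artificial Intelligence Research*, 36, 2009.

[Hutter *et al.*, 2011] F. Hutter, H. Hoos, and K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. In *LION*, 2011.

[Karlin *et al.*, 1994] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6), 1994.

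[Kleinberg *et al.*, 2017] R. Kleinberg, K. Leyton-Brown, and B. Lucier. Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees. In *IJCAI*, 2017.

[Kleinberg *et al.*, 2019] R. Kleinberg, K. Leyton-Brown, B. Lucier, and D. Graham. Procrastinating with confidence: Near-optimal, anytime, adaptive algorithm configuration. In *NeurIPS*, 2019.

[Levin, 1973] L. A. Levin. Universal sequential search problems. *Problems of Information Transmission*, 9(3), 1973.

[Liang *et al.*, 2015] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[Massart, 1990] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

[Sakhi *et al.*, 2024] O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In *NeurIPS*, 2024.

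[Sayag *et al.*, 2006] T. Sayag, S. Fine, and Y. Mansour. Combining multiple heuristics. In *STACS*, 2006.

[Streeter *et al.*, 2007] M. Streeter, D. Golovin, and S. F. Smith. Combining multiple heuristics online. In *AAAI*, 2007.

[Ville, 1939] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[Weisz *et al.*, 2018] G. Weisz, A. György, and C. Szepesvári. LeapsAndBounds: A method for approximately optimal algorithm configuration. In *ICML*, 2018.

[Weisz *et al.*, 2019] G. Weisz, A. György, and C. Szepesvári. CapsAndRuns: An improved method for approximately optimal algorithm configuration. In *ICML*, 2019.

[Weisz *et al.*, 2020] G. Weisz, A. György, W.-I. Lin, D. Graham, K. Leyton-Brown, C. Szepesvári, and B. Lucier. ImpatientCapsAndRuns: Approximately optimal algorithm configuration from an infinite pool. In *NeurIPS*, 2020.

[Xu *et al.*, 2008] L. Xu, F. Hutter, H. Hoos, and K. Leyton-Brown. SATzilla: Portfolio-based algorithm selection for SAT. *Journal of Artificial Intelligence Research*, 32, 2008.
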